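# Optimal Control of Posterior Collapse in KL Divergence by an Inverse Lipschitz Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Kinoshita et al. (2023) proposed to prevent posterior collapse in variational autoencoders by making the decoder $L$-inverse Lipschitz. Their guarantee concerns the relative Fisher divergence, which can be large while the posterior is almost indistinguishable from the prior. We prove that their architecture controls the Kullback–Leibler (KL) divergence, and indeed every $\varphi$-divergence, uniformly over the decoder. When the latent and output dimensions agree, the bound holds at every regular data point of every minimal exponential family. For the Gaussian model with latent dimension $l$, it is exactly attained when $l\le2$, and the worst-case KL divergence is $\min(l,2)\log L+O(1)$ in every dimension. When the latent dimension is smaller, no pointwise bound exists. We show that every inverse Lipschitz decoder then gives a divergence of at least $\frac l2\log L-O(1)$ on most continuously distributed data, and that this rate is optimal.

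## 1 Introduction

### 1.1 Background and Organization

A variational autoencoder (VAE) explains data through a latent variable and a neural decoder (Kingma & Welling, 2014). The latent variable is useful only if observing a data point changes its distribution. *Posterior collapse* is the situation in which it hardly does, and it is usually measured by the KL divergence between the posterior and the prior.

Kinoshita et al. (2023) studied exponential-family decoders whose natural parameter is the gradient of an $L$-strongly convex function, called a Brenier map. Their main theorem states that

$$F\big(p(z)\,\|\,p(z\mid x)\big)\ \ge\ L^2\int\big\|T(x)-\mathbb E[T\mid z]\big\|^2p(z)\,dz, \tag{1}$$

where $F$ is the relative Fisher divergence and $T$ is the sufficient statistic.

This leaves two gaps. The right-hand side still depends on the decoder. More importantly, $F$ measures derivatives of the density ratio, so small rapid oscillations can make it large. The authors name the restriction to $F$ as the main limitation of their theory. This paper closes both gaps and determines how much control $L$ provides.

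### 1.2 Contributions

- We bound every $\varphi$-divergence between the posterior and the prior from below by that of an explicit one-dimensional model. The bound is independent of the decoder. It holds for all strongly monotone maps, which include the Brenier maps above, and yields a KL bound for approximate encoders.
- For a Gaussian prior and decoder we obtain a dimension-free bound that is exact in latent dimensions one and two. We also find the optimal rate in $L$, in every dimension, for Gaussian, Poisson and bounded families.
- We show that the KL bound cannot be deduced from (1). Some inverse Lipschitz decoders satisfy (1), with $F\ge L^2$, and have arbitrarily small KL divergence.
- For arbitrary inverse Lipschitz decoders we bound the volume of the set of data points that collapse. For continuous data this settles the extension to $(\epsilon,\delta)$-collapse proposed by Kinoshita et al., with the optimal rate when the latent dimension is smaller than the output dimension.

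### 1.3 Related Works

Razavi et al. (2019) enforce a minimum KL divergence by restricting the encoder family, which does not constrain the true posterior. Wang et al. (2021) identified exact collapse with non-identifiability of the latent variable and excluded it by injective Brenier decoders. Kinoshita et al. (2023), the closest work, made this quantitative through (1). They also give a KL bound, under the additional hypothesis that a Fisher bound persists along the heat flow.

Song et al. (2025) state a KL bound of order $l\log L$ for locally bi-Lipschitz Gaussian decoders, after replacing the posterior by its Laplace approximation. Theorem 3.8 shows that the exact posterior obeys no bound of this order when $l\ge3$. For the Gaussian model, the entropic Kneser–Poulsen theorem of Aishwarya & Li (2024) implies a bound of order $l\log L$ on the divergence averaged over samples *from the model itself*. That bound does not cover a given data point or data with another law. We use their theorem as one step in the proof of Theorem 3.11.

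Two other ingredients have precedents. Lemma A.1 extends to images under monotone maps the elementary integration-by-parts bound on the weighted surface area of a convex set. See Ball (1993) and Nazarov (2003) for the sharp Gaussian theory, and arXiv:2612.24214 for a recent integration-by-parts treatment. The conditional independence in Appendix A.6 is the Markov property of Schrödinger bridges (Léonard, 2014). One inequality we derive from it is related to an entropy identity of Malamut & Sylvestre (2023, Proposition 2.1), which requires both marginals to have densities. Estimation error and entropic transport are also linked in arXiv:2612.49174.

**Organization.** Section 2 fixes the definitions. Section 3 states the results, and Section 4 turns them into rules for choosing $L$. The proofs are in Appendix A, and Appendix B states the two information-theoretic results that we quote.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B(z,\rho)$ for a closed ball, $|S|$ for Lebesgue measure and $\gamma$ for the standard Gaussian density. An exponential family is written $\mathrm{EF}_T(x\mid\xi)=h(x)\exp\{T(x)^\top\xi-A(\xi)\}$ with $\xi\in\mathbb R^t$. The *Gaussian decoder* is $N(\sigma^2\xi,\sigma^2I_t)$, for which $T(x)=x$ and $A(\xi)=\sigma^2\|\xi\|^2/2$.

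## 2 Preliminaries

### 2.1 Variational Autoencoders

Given a prior density $p$ on $\mathbb R^l$ and a map $f:\mathbb R^l\to\mathbb R^t$, the generative model is

$$z\sim p,\qquad x\sim \mathrm{EF}_T(x\mid f(z)). \tag{2}$$

The posterior is $p_x(z)\propto\exp\{T(x)^\top f(z)-A(f(z))\}\,p(z)$. An encoder supplies an approximation $q$ of $p_x$. The evidence lower bound (ELBO) falls short of the log-likelihood of $x$ by exactly $D(q\|p_x)$, where $D$ is the KL divergence.

### 2.2 Posterior Collapse

We use the definitions recorded by Kinoshita et al. (2023). The second is adapted from Lucas et al. (2019).

**Definition 2.1.** Let $d$ be a divergence. The model has an *$\epsilon$-posterior collapse* on $x_1,\dots,x_n$ if $d(p_{x_i},p)\le\epsilon$ for all $i$. It has an *$(\epsilon,\delta)$-posterior collapse* for a random data point $X$ if $\Pr(d(p_X,p)\le\epsilon)>1-\delta$.

## 3 Theoretical Analysis

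We begin with $l=t$, the setting of (1), and then treat the general case.

### 3.1 Assumptions and Problem Setting

#### 3.1.1 Generative Model

**Definition 3.1.** Let $L>0$. A map $f$ is *$L$-inverse Lipschitz* if $\|f(z)-f(z')\|\ge L\|z-z'\|$ for all $z,z'$. When $l=t$, it is *$L$-strongly monotone* if $(f(z)-f(z'))^\top(z-z')\ge L\|z-z'\|^2$ for all $z,z'$.

Gradients of $L$-strongly convex functions are $L$-strongly monotone, and $L$-strongly monotone maps are $L$-inverse Lipschitz.

**Assumption 3.2.** In (2), $l=t$, the family is minimal, and $f$ is $C^1$ and $L$-strongly monotone. The prior is $C^1$ with $J:=\int\|\nabla p\|<\infty$.

The condition on the prior holds for all finite Gaussian mixtures, and $J\le\sqrt l$ for $p=\gamma$. A strongly monotone $C^1$ map is a diffeomorphism onto $\mathbb R^l$. Hence the model is defined only if $A$ is finite everywhere, and minimality then gives $\nabla^2A\succ0$.

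**Definition 3.3.** A data point $x$ is *regular* if $T(x)=\nabla A(\hat\xi)$ for some $\hat\xi$. For such a point, set

$$\Phi_x(\xi)=A(\xi)-A(\hat\xi)-T(x)^\top(\xi-\hat\xi),\qquad m_x(u)=\min_{\Phi_x(\xi)=u}\|T(x)-\nabla A(\xi)\|.$$

Let $\Psi_x$ be the inverse function of $u\mapsto\int_0^u dv/m_x(v)$, and let $w_x=\int_0^\infty e^{-\Psi_x(r)}dr$.

The residual in $m_x$ is the one that appears in (1). Lemma A.2 shows that $\Psi_x$ is a convex increasing bijection of $[0,\infty)$, so $w_x<\infty$. None of these objects involves $f$ or $p$. For the Gaussian decoder every point is regular, $\Psi_x(r)=\sigma^2r^2/2$ and $w_x=\sqrt{\pi/2}/\sigma$.

#### 3.1.2 Criterion

For convex $\varphi:(0,\infty)\to\mathbb R$ with $\varphi(1)=0$, let $D_\varphi(q\|p)=\int\varphi(q/p)\,p$. This class contains both directions of KL, the squared Hellinger distance, $\chi^2$, and $\mathrm{TV}(q,p)=\frac12\int|q-p|$. The criterion in (1) is instead $F(p\|q)=\int\|\nabla\log(p/q)\|^2p$.

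### 3.2 Theoretical Guarantee

Our main theorem compares the VAE with a fixed model on an interval.

**Theorem 3.4.** *Suppose Assumption 3.2 holds and $x$ is regular. Let $\nu_0$ be uniform on $[0,L/J]$, and let $\nu_1$ have density proportional to $e^{-\Psi_x}$ on this interval. Then, for every $\varphi$,*

$$D_\varphi(p_x\|p)\ \ge\ D_\varphi(\nu_1\|\nu_0).$$

*In particular, $D(p_x\|p)$ has a positive lower bound independent of $f$ for every $L>0$, and*

$$D(p_x\|p)\ \ge\ \log\frac{L}{Jw_x}-1 .$$

See Appendix A.1 for the proof.

**Remark 3.5.** Collapse means that the log-likelihood is nearly constant on most of the prior mass. The key fact is that $f(z)$ cannot concentrate near the boundary of any closed convex set $K$:

$$\Pr_{z\sim p}\big(0<\operatorname{dist}(f(z),K)\le\delta\big)\le J\delta/L .$$

We apply this to the sublevel sets of $\Phi_x$. The resulting comparison is tight. For $l=1$, the Gaussian decoder and $f(z)=\hat\xi+Lz$, the two KL divergences agree in the limit of priors that mollify the uniform law on $[-1,1]$.

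For the standard Gaussian prior, the dependence on the dimension disappears and the rate doubles when $l\ge2$.

**Theorem 3.6.** *Suppose Assumption 3.2 holds with $p=\gamma$ and $\nabla^2A\succeq\sigma^2I$, where $\sigma>0$. Put $\beta=\sigma^2L^2$ and $k=\min(l,2)$. For every $x$ and every $\varphi$,*

$$D_\varphi(p_x\|p)\ \ge\ D_\varphi\Big(N\big(0,\tfrac1{1+\beta}I_k\big)\,\Big\|\,N(0,I_k)\Big).$$

*In particular,*

$$D(p_x\|p)\ \ge\ \frac k2\Big(\log(1+\beta)-\frac{\beta}{1+\beta}\Big).$$

*If $l\le2$, equality holds for the Gaussian decoder with $f(z)=\hat\xi+Lz$.*

See Appendix A.2 for the proof. Both theorems also constrain inexact encoders.

**Corollary 3.7.** *Let $\Gamma=L/(Jw_x)$ in the setting of Theorem 3.4, or $\Gamma=1+\beta$ in that of Theorem 3.6 with $l\ge2$.*

1. *If $\Gamma>e$, then $\mathrm{TV}(p_x,p)\ge1-e\log\Gamma/\Gamma$.*
2. *For $\eta>0$, every encoder $q$ with ELBO gap $D(q\|p_x)\le\eta$ satisfies $D(q\|p)\ge\log\frac{\Gamma}{1+\eta}-2$.*

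See Appendix A.3 for the proof. In particular, the collapsed encoder $q=p$ has an ELBO gap of at least $e^{-2}\Gamma-1$.

**Optimal Rate.** A linear decoder gives $D(p_x\|p)\approx l\log L$. Nonlinear decoders can give much less. We say that $\Phi_x$ has *growth exponent* $\alpha\ge1$ if there are $c,C>0$ such that, for every $R\ge1$,

- $\Phi_x(\xi)\ge cR^\alpha$ whenever $\|\xi-\hat\xi\|=R$, and
- $\max\Phi_x-\min\Phi_x\le CR^\alpha$ on some ball of radius $R$.

The Gaussian decoder has $\alpha=2$. By convexity, the first condition always holds with $\alpha=1$. Thus $\alpha=1$ for every family with bounded $T$. The same is true of independent Poisson coordinates, since $\nabla\Phi_x$ is then bounded on the negative orthant.

**Theorem 3.8.** *Under Assumption 3.2, let $p$ be bounded and let $x$ be regular with growth exponent $\alpha$. For $L\ge1$,*

$$\inf_f D(p_x\|p)=\min(l,\alpha)\log L+O(1).$$

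*This holds both for the infimum over all $L$-strongly monotone $C^1$ maps and for the infimum over gradients of smooth $L$-strongly convex functions. The $O(1)$ term is bounded in terms of the prior, the family and $x$.*

See Appendix A.4 for the proof.

**Irregular Data.** Some condition on $x$ is needed. For a Bernoulli decoder with $l=1$, $x=1$ and $f(z)=Lz+M$, the likelihood tends to one as $M\to\infty$, so $D(p_x\|p)\to0$. However, two different data points cannot both collapse.

**Proposition 3.9.** *Under Assumption 3.2, let $x,x'$ be any data points with $\lambda:=L\|T(x)-T(x')\|/J>1$. Then*

$$\mathrm{TV}(p_x,p)+\mathrm{TV}(p_{x'},p)\ \ge\ 1-\frac{2(1+\log\lambda)}{\lambda}.$$

Pinsker's inequality turns this into a KL bound. The limit $1$ is optimal. In the Bernoulli example $p$ is a mixture of $p_0$ and $p_1$, so the left side equals $\mathrm{TV}(p_0,p_1)\le1$.

**Role of Monotonicity.** The proof of (1) uses only the smallest singular value of $\nabla f$, so (1) holds for every inverse Lipschitz diffeomorphism. Theorem 3.4 does not extend that far.

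**Proposition 3.10.** *Let $l=t=2$ and $p=\gamma$. Take independent Poisson coordinates and the regular point $x=(1,1)$. For all $L,\epsilon>0$ there is a smooth $L$-inverse Lipschitz diffeomorphism $f$ with $F(p\|p_x)\ge L^2$ and $D(p_x\|p)\le\epsilon$.*

See Appendix A.5 for the proofs of both propositions.

**General Case.** We now allow $l\le t$ and drop monotonicity. The posterior depends on $x$ only through $y=T(x)$, so we write it as $p_y$. It is defined on the convex set $\mathcal Y=\{y:\int e^{y^\top f-A(f)}p<\infty\}$, which is all of $\mathbb R^t$ for the Gaussian decoder.

**Theorem 3.11.** *In (2), let $l\le t$ and let $f$ be any measurable $L$-inverse Lipschitz map. Suppose that $p\le(2\pi\kappa^2)^{-l/2}$ and $\int e^{c\|z\|^2}p<\infty$ for some $\kappa,c>0$.*

1. *If $\mathcal Y=\mathbb R^t$ and $Y\sim N(y_0,\tau^2I_t)$, with $y_0$ and $\tau>0$ arbitrary, then*
$$\mathbb E\,D(p_Y\|p)\ \ge\ \frac l2\log\frac{\kappa\tau L}{e}.$$
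2. *For every ball $B\subset\mathbb R^t$ of radius $R$ and every $\epsilon\ge0$,*
$$\big|\{y\in B\cap\mathcal Y: D(p_y\|p)\le\epsilon\}\big|\ \le\ \Big(2\pi e\big(1+\tfrac{R^2}t\big)\Big)^{t/2}\Big(\frac{\sqrt e}{\kappa L}\Big)^{l}e^{2\epsilon}.$$

See Appendix A.6 for the proof. For $p=\gamma$ one may take $\kappa=1$. Part 1 does not depend on $t$, and by averaging over $y_0$ it applies to any data set perturbed by Gaussian noise.

Part 2 controls $(\epsilon,\delta)$-collapse. Suppose $T(X)$ has a density and fix $\delta<1$. A large ball carries almost all of its mass, and sets of small volume carry little. Hence there is a constant $C$, independent of $L$ and $f$, such that $(\epsilon,\delta)$-collapse in KL divergence is impossible for $\epsilon\le\frac l2\log L-C$.

For $l<t$, Kinoshita et al. use $f(z)=f^{(2)}(f^{(1)}(z),0)$, where $f^{(i)}$ is the gradient of an $L_i$-strongly convex function. This map is inverse Lipschitz with $L=L_1L_2$. Even in this smaller class, the rate above is optimal and exceptional points do occur.

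**Proposition 3.12.** *Let $l<t$ and $p=\gamma$, and take the Gaussian decoder with $\sigma=1$. Take infima over smooth decoders of the above form with given $L_1,L_2$.*

1. *For every fixed $y$, $\inf_fD(p_y\|p)=0$.*
2. *For fixed $Y\sim N(y_0,\tau^2I_t)$ and $L=L_1L_2\ge1$, $\inf_f\mathbb E\,D(p_Y\|p)=\frac l2\log L+O(1)$.*

See Appendix A.7 for the proof.

### 3.3 Discussion

The two properties of a Brenier decoder play different roles. Inverse Lipschitzness protects most data points, and monotonicity protects each regular one. The guarantees hold for every parameter value, and therefore throughout training.

Some questions remain open. For $l\ge3$ we know the optimal coefficient of $\log L$ in the Gaussian model, but not the exact infimum. For families without a growth exponent, Theorem 3.4 applies but we have no matching upper bound. Finally, Theorem 3.11 gives no information on unperturbed discrete data.

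## 4 Implementation

No change to the networks of Kinoshita et al. (2023) is needed. The results give the following rules for choosing $L$ before training.

| Setting | Choice of $L$ | Guarantee |
|---|---|---|
| Theorem 3.4 | $L\ge Jw_xe^{1+\epsilon}$ | $D(p_x\Vert p)\ge\epsilon$ |
| Theorem 3.6, $l\ge2$ | $L\ge e^{(1+\epsilon)/2}/\sigma$ | $D(p_x\Vert p)\ge\epsilon$ for all $x$ |
| Theorem 3.11, part 1 | $L\ge e^{1+2\epsilon/l}/(\kappa\tau)$ | $\mathbb E\,D(p_Y\Vert p)\ge\epsilon$ |

The KL bounds also cover nonsmooth strongly convex potentials, such as those built from ReLU units. This follows from the mollification at the end of Appendix A.4.

## 5 Conclusion

A strongly monotone decoder keeps the posterior away from the prior in every $\varphi$-divergence, by an amount that can be computed in advance. In KL divergence the worst-case growth is $\min(l,\alpha)\log L$. With a smaller latent dimension, inverse Lipschitzness alone gives $\frac l2\log L$ on most continuously distributed data. Both rates are optimal.

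## A Proofs of Theorems and Propositions

In A.1–A.4 we fix a regular $x$ and drop it from $\Phi$, $m$ and $\Psi$. Let $Z\sim p$ and put

$$U=\Phi\circ f,\qquad P(u)=\Pr(U(Z)\le u),\qquad K_u=\{\Phi\le u\},\qquad R(u)=\max_{\xi\in K_u}\|\xi-\hat\xi\|.$$

The sets $K_u$ are convex and compact, because $\Phi$ is convex with unique minimizer $\hat\xi$. With $\hat z=f^{-1}(\hat\xi)$ we have $P(0)=0$ and

$$\ell:=\frac{p_x}{p}=\frac{e^{-U}}{\mathbb Ee^{-U(Z)}},\qquad \{U\le u\}\subset B\big(\hat z,R(u)/L\big). \tag{3}$$

For a nonempty closed convex set $K$, let $d_K$ be the distance to $K$ and $\pi_K$ the projection onto it. The convex function $d_K^2/2$ has the 1-Lipschitz gradient $\xi-\pi_K\xi$. Outside $K$, put $n=(\xi-\pi_K\xi)/d_K(\xi)$. The projection is constant along the ray in direction $n$, so $n$ is an eigenvector of the Hessian with eigenvalue one. Therefore

$$\nabla^2(d_K^2/2)\succeq nn^\top\quad\text{a.e. outside }K. \tag{4}$$

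### A.1 Proof of Theorem 3.4

**Lemma A.1.** *Let $f$ be $C^1$ and $L$-strongly monotone, $K$ nonempty, closed and convex, $B$ a ball, and $g\ge0$ a $C^1$ function. For $\delta>0$,*

$$L\int_{B\cap\{0<d_K(f)\le\delta\}}g\ \le\ \delta\Big(\int_{B\cap\{f\notin K\}}\|\nabla g\|+\int_{\partial B}g\Big).$$

*Moreover, $\Pr(0<d_K(f(Z))\le\delta)\le J\delta/L$.*

*Proof.* Let $\chi(\xi)=\int_0^{d_K(\xi)}\min(r,\delta)\,dr$. This function is convex, and $\nabla\chi(\xi)$ is the projection of $\xi-\pi_K\xi$ onto $B(0,\delta)$. Thus $\nabla\chi$ is Lipschitz, vanishes on $K$, and has norm at most $\delta$. By (4), $\operatorname{tr}\nabla^2\chi\ge1$ a.e. on $\{0<d_K<\delta\}$.

Consider the locally Lipschitz field $v=\nabla\chi\circ f$. Since $f$ is a diffeomorphism, the chain rule holds a.e. The matrix $\nabla^2\chi$ is symmetric positive semidefinite, and the symmetric part of $\nabla f$ is at least $LI$. Hence, a.e.,

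$$\operatorname{div}v=\operatorname{tr}\big(\nabla^2\chi(f)\,\nabla f\big)\ge L\operatorname{tr}\nabla^2\chi(f)\ge L\,\mathbf 1\{0<d_K(f)<\delta\}.$$

The divergence theorem gives

$$\int_Bg\operatorname{div}v\le\int_B\|\nabla g\|\|v\|+\int_{\partial B}g\|v\|.$$

This proves the first claim for the set $\{0<d_K(f)<\delta\}$. Applying it with $\delta'\downarrow\delta$ includes the endpoint.

For the second claim, take $g(z)=p(z)\zeta(z/M)$. Here $0\le\zeta\le1$ is a smooth compactly supported cutoff equal to one near the origin, and $B$ contains the support of $g$ in its interior. Then $\int\|\nabla g\|\le J+O(1/M)$. Let $M\to\infty$. ∎

**Lemma A.2.** *For $0<u<u'$, every point of $K_{u'}$ lies within distance $(u'-u)/m(u)$ of $K_u$. The function $m$ is nondecreasing and $m(u)\ge u/R(u)$. The function $\Psi$ is a convex increasing bijection of $[0,\infty)$.*

*Proof.* Let $\xi\notin K_u$ and $\eta=\pi_{K_u}\xi$. Then $\Phi(\eta)=u$ and $\nabla\Phi(\eta)=\|\nabla\Phi(\eta)\|\,n$. Convexity gives

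$$\Phi(\xi)\ge u+m(u)\,d_{K_u}(\xi),\qquad \|\nabla\Phi(\xi)\|\ge n^\top\nabla\Phi(\xi)\ge n^\top\nabla\Phi(\eta)\ge m(u).$$

These prove the distance bound and the monotonicity of $m$. The inequality $\Phi(\xi)\le\nabla\Phi(\xi)^\top(\xi-\hat\xi)$ gives $m(u)\ge u/R(u)$.

Since $\Phi$ is strongly convex on $K_1$, we have $R(u)=O(\sqrt u)$ as $u\to0$, so $1/m$ is integrable at zero. The distance bound gives $R(u')-R(u)\le(u'-u)/m(u)$. Thus $R$ is continuous, and Riemann sums give $\int_1^udv/m(v)\ge R(u)-R(1)$. The right side tends to infinity because $\Phi$ is finite everywhere. Hence $\Psi^{-1}$ is a concave increasing bijection. ∎

The next lemma is a form of the classical single-crossing criterion for majorization (Marshall et al., 1967).

**Lemma A.3.** *Let $U_0\ge0$ be a random variable with quantile function $Q_0$. Suppose $P$ is continuous and $Q_0\circ P$ is 1-Lipschitz on $\{0<P<1\}$. Then $D_\varphi(p_x\|p)\ge\mathbb E\,\varphi(e^{-U_0}/\mathbb Ee^{-U_0})$.*

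*Proof.* Let $Q$ be the quantile function of $U(Z)$. Since $P(Q(s))=s$, the hypothesis makes $Q-Q_0$ nondecreasing on $(0,1)$. Put $a=e^{-Q}/\int_0^1e^{-Q}$ and $a_0=e^{-Q_0}/\int_0^1e^{-Q_0}$.

Both functions integrate to one, and $a/a_0$ is nonincreasing. So for some $s_0\in(0,1)$ we have $a\ge a_0$ before $s_0$ and $a\le a_0$ after it. Since $a_0$ is nonincreasing, the right derivative $\varphi'$ satisfies

$$\varphi(a)\ge\varphi(a_0)+\varphi'(a_0)(a-a_0)\ge\varphi(a_0)+\varphi'(a_0(s_0))(a-a_0).$$

Integrate over $(0,1)$ and use (3). ∎

*Proof of Theorem 3.4.* By Lemma A.2,

$$\{u<U\le u'\}\subset\{0<d_{K_u}(f)\le\delta\},\qquad \delta=\frac{u'-u}{m(u)}. \tag{5}$$

Put $\lambda=L/J$. Lemma A.1 shows that $P$ is locally Lipschitz on $(0,\infty)$, with

$$P'(u)\le\frac1{\lambda\,m(u)}\quad\text{a.e.} \tag{6}$$

As $P(0)=0$, the function $P$ is continuous. Integrating (6) gives, for $0\le u<u'$,

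$$\lambda P(u)\le\Psi^{-1}(u),\qquad \lambda P(u')-\lambda P(u)\le\Psi^{-1}(u')-\Psi^{-1}(u).$$

An increment of a convex increasing function grows with both its starting point and its length. Therefore $\Psi(\lambda P(u'))-\Psi(\lambda P(u))\le u'-u$. Lemma A.3 with $Q_0(s)=\Psi(\lambda s)$ proves the comparison.

Let $w_\lambda=\int_0^\lambda e^{-\Psi}\le w_x$. Then $D(\nu_1\|\nu_0)=\log(\lambda/w_\lambda)-\mathbb E_{\nu_1}\Psi$. Convexity and integration by parts give

$$\mathbb E_{\nu_1}\Psi\le\mathbb E_{\nu_1}[r\Psi'(r)]=1-\lambda e^{-\Psi(\lambda)}/w_\lambda\le1. \qquad ∎$$

### A.2 Proof of Theorem 3.6

**Lemma A.4.** *If $l\ge2$, every ball $B\subset\mathbb R^l$ of radius $\rho$ satisfies*

$$\int_{\partial B}\gamma+\int_B(\|z\|-\rho)_+\gamma\ \le\ \rho\int_{B^c}\gamma .$$

*Proof.* By rotation, assume $B=B(ce_1,\rho)$ with $c\ge0$. Let $G(c)$ be the right side minus the left side. We have $G(0)\ge0$, because

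$$\int_\rho^\infty r^{l-1}e^{-r^2/2}dr\ge\rho^{l-2}e^{-\rho^2/2}.$$

Write boundary points as $z=ce_1+\rho n$, with $n$ the outer unit normal. Since $\partial_1\gamma=-z_1\gamma$, differentiation gives

$$G'(c)=\int_{\partial B}\big[-\rho n_1+(c+\rho n_1)-(\|z\|-\rho)_+n_1\big]\gamma=\int_{\partial B}\big[c-(\|z\|-\rho)_+n_1\big]\gamma .$$

This is nonnegative because $\|z\|\le c+\rho$ on $\partial B$. ∎

*Proof of Theorem 3.6.* Strong convexity of $A$ makes every $x$ regular. It also gives $R(u)\le\sqrt{2u}/\sigma$ and $m(u)\ge\sigma\sqrt{2u}$.

*Case $l\ge2$.* Fix $0<u<u'$, and let $\rho=R(u')/L$ and $B=B(\hat z,\rho)$. By (3), $B\supset\{U\le u'\}$. Apply Lemma A.1 with $g=\gamma$ and $\delta$ as in (5). Then use $\|z\|\le\rho+(\|z\|-\rho)_+$ and Lemma A.4:

$$
\begin{aligned}
L\big(P(u')-P(u)\big)&\le\delta\Big(\int_{B\cap\{U>u\}}\|z\|\gamma+\int_{\partial B}\gamma\Big)\\
&\le\delta\rho\Big(\int_{B\cap\{U>u\}}\gamma+\int_{B^c}\gamma\Big)=\delta\rho\,\big(1-P(u)\big).
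\end{aligned}
$$

Letting $u'\downarrow u$ gives

$$\frac{P'(u)}{1-P(u)}\le\frac{R(u)}{L^2m(u)}\le\frac1\beta\quad\text{a.e.}$$

Thus Lemma A.3 applies with $Q_0(s)=-\beta\log(1-s)$. This is the quantile function of $U_0=\beta\|N\|^2/2$ for $N\sim N(0,I_2)$. Tilting the law of $N$ by $e^{-U_0}$ gives $N(0,I_2/(1+\beta))$.

*Case $l=1$.* Here $\{U\le u\}$ is an interval $[a,b]$. Define $r=r(u)$ by $\int_{-r}^r\gamma=P(u)$. The centered interval is the shortest one of given Gaussian mass, so $r\le(b-a)/2\le\sqrt{2u}/(\sigma L)$. At both endpoints, therefore,

$$|U'|\ge L\sigma\sqrt{2u}\ge\beta r.$$

The Gaussian density, regarded as a function $\mathcal I$ of the tail mass, is concave because $\mathcal I''=-1/\mathcal I$. The two tails outside $[a,b]$ have the same total mass as those outside $[-r,r]$. Hence $\gamma(a)+\gamma(b)\le2\gamma(r)$, and

$$2\gamma(r)\,r'=P'(u)=\frac{\gamma(a)}{|U'(a)|}+\frac{\gamma(b)}{|U'(b)|}\le\frac{2\gamma(r)}{\beta r}.$$

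So $\beta r(u)^2/2$ is 1-Lipschitz. This function is $Q_0\circ P$ for $U_0=\beta N^2/2$ with $N\sim N(0,1)$, and Lemma A.3 applies.

For the Gaussian decoder and $f(z)=\hat\xi+Lz$ we have $U(z)=\beta\|z\|^2/2$, which gives equality when $l\le2$. ∎

### A.3 Proof of Corollary 3.7

For $0<s<1$, we claim that

$$\mathbb E_p\,\ell^s\le\Gamma^{s-1}/s. \tag{7}$$

Apply the comparisons with $\varphi(a)=1-a^s$. In Theorem 3.4, the inequality $s\Psi(r)\ge\Psi(sr)$ gives

$$\mathbb E_p\ell^s\le\lambda^{s-1}w_\lambda^{-s}\int_0^\lambda e^{-s\Psi}\le(w_\lambda/\lambda)^{1-s}/s.$$

In Theorem 3.6, $\mathbb E_p\ell^s\le(1+\beta)^s/(1+s\beta)\le(1+\beta)^{s-1}/s$. This proves (7).

For part 1, use $1-\mathrm{TV}(p_x,p)=\mathbb E_p\min(1,\ell)\le\mathbb E_p\ell^s$ with $s=1/\log\Gamma$.

For part 2 we may assume $D(q\|p)<\infty$. Then $\mathbb E_q\log\ell=D(q\|p)-D(q\|p_x)$. The Gibbs variational inequality gives $s\,\mathbb E_q\log\ell\le D(q\|p)+\log\mathbb E_p\ell^s$. Together with (7), this yields

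$$D(q\|p)\ge\log\Gamma+\frac{\log s-s\eta}{1-s}.$$

For $s=1/(1+\eta)$ the last term equals $-(1+1/\eta)\log(1+\eta)-1$, which is at least $-\log(1+\eta)-2$. ∎

### A.4 Proof of Theorem 3.8

The positive constants $c,C$ below are independent of $L$ and $f$. Put $k=\min(l,\alpha)$.

*Lower bound.* Apply Lemma A.1 with the constant weight $g=\sup p$ on $B(\hat z,R(u')/L)$, and let $u'\downarrow u$. With $\rho=R(u)/L$, this gives $P'(u)\le C\rho^{l-1}/(Lm(u))$ a.e.

Combine this with (6) and $m(u)\ge u/R(u)$. For $u\ge1$ we have $R(u)\le Cu^{1/\alpha}$, and so, a.e.,

$$P'(u)\le\frac Cu\min(\rho,\rho^l)\le\frac{C\rho^k}{u}\le Cu^{k/\alpha-1}L^{-k}\le CL^{-k}.$$

Also $P(1)\le CL^{-l}$ by (3). Hence $U(Z)$, and therefore $\log\ell(Z)$, falls in any unit interval with probability at most $M=CL^{-k}$. Under the posterior, it follows that for every real $v$,

$$\Pr_{p_x}(\log\ell\le v)\le\sum_{j\ge0}e^{v-j}M\le2Me^v .$$

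Integrating this tail bound gives $D(p_x\|p)=\mathbb E_{p_x}\log\ell\ge-\log(2M)-1\ge k\log L-C$.

*Upper bound.* Choose a ball $B(z_0,\varepsilon)$, with $\varepsilon\le1$, on which $p\ge c$. For $f(z)=\hat\xi+L(z-z_0)$ we have $U\le C$ on $B(z_0,\varepsilon/L)$. Thus $\ell\le CL^l$ and $D(p_x\|p)\le l\log L+C$.

It remains to achieve $\alpha\log L+C$. We construct a decoder that jumps over a sublevel set of $\Phi$.

Take a ball $B(\xi_0,L)$ on which $\Phi$ oscillates by at most $CL^\alpha$. By the pigeonhole principle, there is an integer $u\ge0$ such that

$$S=B(\xi_0,L)\cap\{u<\Phi\le u+1\}\quad\text{satisfies}\quad|S|\ge cL^{l-\alpha}.$$

Let $K=K_u$ and let $n$ be as in (4). After relabeling coordinates, $\int_Sn_1^2\ge|S|/l$. Let $\Pi$ be the orthogonal projection onto $e_1^\perp$, and define

$$\phi(\xi)=\frac{\varepsilon}{4L}\big(d_K(\xi)^2+\|\Pi\xi\|^2\big)+b^\top\xi,$$

with $b$ chosen so that $\nabla\phi(\xi_0)=z_0$.

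The function $\phi$ is convex and superlinear, and $\nabla\phi$ is $\varepsilon/L$-Lipschitz. Its convex conjugate $G=\phi^*$ is therefore finite and $L$-strongly convex. For a.e. $z$, the gradient $f(z)=\nabla G(z)$ exists and is the unique solution of $\nabla\phi(\xi)=z$.

The set $\nabla\phi(K)$ lies in the hyperplane $b+e_1^\perp$, so $U>u$ a.e. Next, $\nabla\phi(S)\subset B(z_0,\varepsilon)$. The area formula, (4) and the identity $\det(\Pi+nn^\top)=n_1^2$ give

$$|\nabla\phi(S)|=\int_S\det\nabla^2\phi\ge\Big(\frac{\varepsilon}{2L}\Big)^l\int_Sn_1^2\ge cL^{-\alpha}.$$

On this set $U\le u+1$ a.e. Hence $\mathbb Ee^{-U(Z)}\ge ce^{-u}L^{-\alpha}$, and $\ell\le CL^\alpha$ a.e. This gives $D(p_x\|p)\le\alpha\log L+C$.

Finally, mollifications of $G$ are smooth and $L$-strongly convex, and their gradients converge to $f$ a.e. We have

$$D(p_x\|p)=-\frac{\mathbb E[Ue^{-U}]}{\mathbb Ee^{-U}}-\log\mathbb Ee^{-U}. \tag{8}$$

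Both integrands are bounded for $U\ge0$, so the divergences converge as well. ∎

### A.5 Proofs of Propositions 3.9 and 3.10

*Proof of Proposition 3.9.* Let $\ell=p_x/p$ and $\ell'=p_{x'}/p$. Up to an additive constant, $\log(\ell/\ell')=(T(x)-T(x'))^\top f$. Lemma A.1 for a half-space gives

$$\Pr\big(|\log(\ell/\ell')|<\log\lambda\big)\le\frac{2\log\lambda}{\lambda}.$$

Outside this event, $\min(\ell,\ell')\le(\ell+\ell')/\lambda$. Therefore $\mathbb E_p\min(1,\ell,\ell')\le2(1+\log\lambda)/\lambda$. Now take expectations in

$$\min(1,\ell)+\min(1,\ell')\le1+\min(1,\ell,\ell').$$

The left side has expectation $2-\mathrm{TV}(p_x,p)-\mathrm{TV}(p_{x'},p)$. ∎

*Proof of Proposition 3.10.* Fix a smooth function $\vartheta$ equal to $\pi/2$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $n$ be large. Define a diffeomorphism $\Theta$ of the plane as follows. For each $j\in\mathbb Z$ and $r\le2n$, it rotates the circle of radius $r$ about $(5nj,0)$ by the angle $\vartheta(r/n)$. Elsewhere it is the identity. By scaling, $\Theta^{-1}$ has a Lipschitz constant $C_0$ independent of $n$. Put $a=C_0L$.

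Let $I_j=[j/n,(j+1-\varepsilon)/n]$, with $\varepsilon>0$ so small that $\Pr(Z_1\notin\bigcup_jI_j)\le e^{-n^2}$. For large $n$ there is a smooth function $s$ with $s'\ge a$ and

$$s(z_1)=5nj+a(z_1-j/n)\quad\text{on each }I_j.$$

Then $g(z)=\Theta(s(z_1),az_2)$ is a smooth $L$-inverse Lipschitz diffeomorphism.

Its second coordinate always satisfies $|g_2|\le\max(2n,a|z_2|)$. If $z_1\in\bigcup_jI_j$ and $a|z_2|\le n/2$, the rotation is by a right angle, and $|g_2|\le a/n$. Thus $g_2(Z)\to0$ in probability as $n\to\infty$. Moreover, for each $c>0$,

$$\mathbb Ee^{c|g_2(Z)|}\le e^{ca/n}+e^{2cn-n^2}+\mathbb Ee^{4ca|Z_2|},$$

which is bounded in $n$. By uniform integrability, the density $q_n\propto e^{\sqrt2g_2}\gamma$ satisfies $D(q_n\|\gamma)\to0$. Fix $n$ with $D(q_n\|\gamma)<\epsilon$.

Let $O$ be a rotation with $O^\top x=\sqrt2e_2$, and set $f=Og-M(1,1)^\top$. The likelihood is proportional to $\exp(\sqrt2g_2-e^{f_1}-e^{f_2})$, which increases to $e^{\sqrt2g_2}$ as $M\to\infty$. Dominated convergence gives $D(p_x\|p)\to D(q_n\|\gamma)$. On the other hand,

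$$F(p\|p_x)=\mathbb E\big\|\nabla f^\top(x-\nabla A(f))\big\|^2\ge L^2\,\mathbb E\|x-\nabla A(f)\|^2 .$$

Since $\nabla A(f)\to0$ pointwise, Fatou's lemma shows that the lower limit of the right side is at least $2L^2$. Take $M$ large. ∎

### A.6 Proof of Theorem 3.11

We write $\mathsf H$ for differential entropy, $I$ for mutual information, and $\operatorname{mmse}(X\mid W)$ for the least mean squared error in estimating $X$ from $W$.

Let $Y$ have a finite second moment and take values in the interior of $\mathcal Y$. We may assume $\bar D:=\mathbb E\,D(p_Y\|p)<\infty$. Given $Y$, draw $Z\sim p_Y$, and put $\xi=f(Z)$. Let $N\sim N(0,I_t)$ be independent of $(Y,Z)$. Since $\bar D=I(Y;Z)+D(\mathrm{law}(Z)\|p)$, we have $I(Y;Z)\le\bar D$.

Given $Y$, the vector $\xi$ has finite moments, because $Y$ is interior to $\mathcal Y$. By Proposition B.1,

$$i(r):=I(\xi;\sqrt r\,\xi+N\mid Y)=\frac12\int_0^r\mu(v)\,dv,\qquad \mu(v):=\operatorname{mmse}(\xi\mid\sqrt v\,\xi+N,\,Y).$$

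We bound $i(r)$ from below using the decoder, and from above using $\bar D$.

*Step 1: the decoder.* The map $\sqrt rf(z)\mapsto(\sqrt rLz,0)$ is 1-Lipschitz, and it extends to $\mathbb R^t$ by Kirszbraun's theorem. Condition on $Y=y$ with $D(p_y\|p)<\infty$. The Gibbs inequality and the tail assumption give $p_y$ a finite second moment. The bound on $p$ gives

$$\mathsf H(p_y)\ge\frac l2\log(2\pi\kappa^2)-D(p_y\|p).$$

Let $N'$ be the first $l$ coordinates of $N$. Under the conditional law, Proposition B.2 yields

$$\mathsf H(\sqrt r\xi+N)-\mathsf H(N)\ge\mathsf H(\sqrt rLZ+N')-\mathsf H(N')\ge\mathsf H(p_y)+\frac l2\log\frac{rL^2}{2\pi e}.$$

Averaging over $y$, we obtain

$$i(r)\ge\frac l2\log\frac{r\kappa^2L^2}{e}-\bar D. \tag{9}$$

*Step 2: a conditional independence.* For $s>0$, set

$$V=\sqrt s\,Y+N,\qquad S=V+\xi/\sqrt s.$$

The law of $(Y,Z)$ is $e^{y^\top f(z)}$ times a product measure. The conditional density of $S$ is proportional to $\exp(-\frac12\|S-\sqrt sy-f(z)/\sqrt s\|^2)$. Its only factor involving both $y$ and $z$ is $e^{-y^\top f(z)}$. The two factors cancel, so $Y$ and $Z$ are independent given $S$. In particular,

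$$\mathbb E[Y\mid V,Z]=\mathbb E[Y\mid S,Z]=\mathbb E[Y\mid S]. \tag{10}$$

Also, $S$ is a function of $(\xi/\sqrt s+N,\,Y)$, so $\operatorname{mmse}(\xi\mid S)\ge\mu(1/s)$.

Define

$$\Delta(s)=\operatorname{mmse}(Y\mid V)-\operatorname{mmse}(Y\mid V,Z)=\mathbb E\big\|\mathbb E[Y\mid V,Z]-\mathbb E[Y\mid V]\big\|^2 .$$

Since $Z-Y-V$ is a Markov chain, $I(Y;V)-I(Y;V\mid Z)=I(Z;V)\le I(Z;Y)$. Proposition B.1 therefore gives

$$\frac12\int_0^\infty\Delta(s)\,ds\le\bar D. \tag{11}$$

*Step 3: proof of part 1.* Replace $Y$ by $(Y-y_0)/\tau$ and $\xi$ by $\tau\xi$. This preserves the product structure in Step 2 and replaces $L$ by $\tau L$ in (9). We may thus assume that $Y$ is standard Gaussian. Then

$$\mathbb E[Y\mid V]=\frac{\sqrt s\,V}{1+s}=\frac{\sqrt s\,S-\xi}{1+s}.$$

By (10), $\mathbb E[Y\mid V,Z]-\mathbb E[Y\mid V]$ is $\xi/(1+s)$ plus a function of $S$. Hence $\Delta(s)\ge\mu(1/s)/(1+s)^2$. Substituting $r=1/s$ in (11) and using Tonelli's theorem,

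$$\bar D\ge\frac12\int_0^\infty\frac{\mu(r)}{(1+r)^2}\,dr=\int_0^\infty\frac{2\,i(r)}{(1+r)^3}\,dr .$$

The weight $2(1+r)^{-3}$ is a probability density under which $\log r$ has mean $-1$. Inserting (9) gives $\bar D\ge l\log(\kappa\tau L/e)-\bar D$, as required.

*Step 4: proof of part 2.* Suppose the set in question has positive volume, and let $Y$ be uniform on it. The boundary of the convex set $\mathcal Y$ is null, so Steps 1 and 2 apply, with $\bar D\le\epsilon$.

We have $N=S-\sqrt sY-\xi/\sqrt s$. Given $S$, the variances of the last two terms add, by conditional independence. Therefore

$$t\ge\operatorname{mmse}(N\mid S)=s\operatorname{mmse}(Y\mid S)+s^{-1}\operatorname{mmse}(\xi\mid S).$$

With (10), this gives

$$\Delta(s)\ge\operatorname{mmse}(Y\mid V)-\frac ts+\frac{\mu(1/s)}{s^2}.$$

Integrate over $[1,M]$. By Proposition B.1,

$$\frac12\int_1^M\operatorname{mmse}(Y\mid V)\,ds=\mathsf H(\sqrt MY+N)-\mathsf H(Y+N)\ge\mathsf H(Y)+\frac t2\log M-\mathsf H(Y+N).$$

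Letting $M\to\infty$ and using (11), we obtain

$$\bar D\ge\mathsf H(Y)-\mathsf H(Y+N)+i(1).$$

Here $\mathsf H(Y)$ is the logarithm of the volume. The Gaussian maximum-entropy bound gives $\mathsf H(Y+N)\le\frac t2\log(2\pi e(1+R^2/t))$. Inserting (9) with $r=1$ completes the proof. ∎

### A.7 Proof of Proposition 3.12

*Available decoders.* Let $\psi\in C_c^\infty(\mathbb R^l)$ and $b\in\mathbb R^t$. On $\mathbb R^l\times\mathbb R^{t-l}$, define

$$G(v,w)=L_2\|v\|^2+\varepsilon\sin(w_1/\varepsilon)\,\psi(v/L_1)+\Lambda\|w\|^2+b^\top(v,w).$$

The diagonal blocks of its Hessian are $2L_2I+O(\varepsilon)$ and $2\Lambda I+O(1/\varepsilon)$, and the off-diagonal block is bounded. So $G$ is $L_2$-strongly convex if we take first $\varepsilon$ small and then $\Lambda$ large. With $f^{(1)}(z)=L_1z$ and $f^{(2)}=\nabla G$, we obtain

$$f(z)=(\rho z,\psi(z),0)+b,\qquad\rho=2L.$$

By (8) with $U=\|y-f\|^2/2$, the divergence $D(p_y\|p)$ depends only on $y$ and the law $\nu$ of $f(Z)$. Call it $\mathcal K(\nu,y)$. It is weakly continuous in $\nu$, and Jensen's inequality bounds it by $\frac12\int\|y-\xi\|^2d\nu(\xi)$.

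Let $\nu_M$ be the law of

$$\rho\Big(Z,\ \pm\sqrt{(M^2-\|Z\|^2)_+},\ 0\Big),$$

with an independent uniform sign. This is a weak limit of laws of available decoders with uniformly bounded $\psi$. To see this, replace the sign by $\operatorname{sign}(\sin nz_1)$, approximate in $L^1$ by smooth functions, and let $n\to\infty$. By continuity and dominated convergence, it suffices to prove the upper bounds for $\mathcal K(\nu_M,\cdot)$.

*Part 1.* Using $b$, we may assume $y=0$. Under $\nu_M$ we have $\|\xi\|\ge\rho M$, with equality when $\|Z\|\le M$. So the density ratio is at most $1/\Pr(\|Z\|\le M)$, and $\mathcal K(\nu_M,0)\to0$ as $M\to\infty$.

*Part 2.* The lower bound is Theorem 3.11. For the upper bound take $M=1$. Only the first $l+1$ coordinates matter, so assume $t=l+1$.

The measure $\nu_1$ is supported in $\{\|\xi\|\ge\rho\}$. On the sphere $\{\rho\omega:\|\omega\|=1\}$, its density with respect to $d\omega$ is at least $c|\omega_{l+1}|$. Let $\bar y=y/\|y\|$ and consider the cap $\mathcal C=\{\omega:\|\omega-\bar y\|\le\rho^{-1/2}\}$. By the symmetry of the cap about $\bar y$,

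$$\nu_1(\rho\,\mathcal C)\ge c\Big|\int_{\mathcal C}\omega_{l+1}\,d\omega\Big|=c|\bar y_{l+1}|\int_{\mathcal C}\omega^\top\bar y\,d\omega\ge c'|\bar y_{l+1}|\,\rho^{-l/2}.$$

For $\omega\in\mathcal C$,

$$\|y-\rho\omega\|^2=(\rho-\|y\|)^2+\rho\|y\|\,\|\omega-\bar y\|^2\le(\rho-\|y\|)^2+\|y\|.$$

On the whole support, $\|y-\xi\|^2\ge(\rho-\|y\|)_+^2\ge(\rho-\|y\|)^2-\|y\|^2$. Bounding $\mathcal K$ by the logarithm of the largest density ratio, we find

$$\mathcal K(\nu_1,y)\le\frac l2\log\rho+\frac{\|y\|^2+\|y\|}2-\log|\bar y_{l+1}|+C.$$

The terms after the first do not depend on $L$ and are integrable under $N(y_0,\tau^2I)$. ∎

## B Gaussian Channels

Let $X$ be a random vector in $\mathbb R^t$ with finite second moment, and let $N$ be an independent standard Gaussian vector.

**Proposition B.1** (Guo et al., 2005). *For $s\ge0$,*

$$I(X;\sqrt sX+N)=\mathsf H(\sqrt sX+N)-\mathsf H(N)=\frac12\int_0^s\operatorname{mmse}(X\mid\sqrt rX+N)\,dr .$$

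The conditional versions used in Appendix A.6 follow by applying this to each conditional law and averaging.

**Proposition B.2** (Aishwarya & Li, 2024, Theorem 1.7). *If $g:\mathbb R^t\to\mathbb R^t$ is 1-Lipschitz, then $\mathsf H(g(X)+N)\le\mathsf H(X+N)$.*
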